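# On the Price of Linear Policies in Sinkhorn Distributionally Robust Linear Quadratic Control with Non-Gaussian Nominal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear output feedback is known to be optimal for finite-horizon linear quadratic control over Sinkhorn ambiguity sets with Gaussian centers. This paper allows arbitrary centers with finite second moments, including empirical distributions, while keeping independent zero-mean noise and a Gaussian reference measure. We show that the best linear policy is within an explicit factor of the best measurable policy, for every plant and horizon. The factor equals one for Gaussian centers and, given the covariances, is the best possible at every radius. For square invertible plants with positive definite weights, time-invariant centers and horizon at least three, linear policies are exactly optimal only for Gaussian centers. However, for fixed sets whose radii exceed the feasibility threshold, their relative loss vanishes as the leverage of individual noise samples on the Kalman filter tends to zero. With $T$ samples on a fixed time interval, a Gaussian center for the initial state and empirical centers for the noise, the loss is $O((\log T/T)^{1/3})$, even though a duality gap can persist.

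## I. Introduction

In Linear Quadratic Gaussian (LQG) control, the Gaussian assumption is what makes a linear controller optimal. When the noise has a known non-Gaussian law, nonlinear processing of the measurements can outperform the Kalman filter, even at high sampling rates [9]–[11].

Distributionally robust (DR) control replaces the known law by an ambiguity set around a nominal one. Linear policies remain optimal for Gaussian-centered Wasserstein sets [2], [4] and Kullback–Leibler (KL) sets [5]. Cescon, Martin and Ferrari-Trecate [1] proved the same for Sinkhorn sets. Taşkesen et al. [3] cover a broad class of divergences, including entropy-regularized transport, with Gaussian centers. In the Wasserstein case, elliptical centers are treated in [3] and, for temporally correlated noise, in [6].

These results all rest on a worst-case law with linear conditional expectations. They do not cover the empirical centers for which Sinkhorn sets are commonly used. In that setting, [7] restricts the design to affine policies, citing [1] as motivation, without bounding the resulting loss.

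We remove the Gaussian assumption from [1, Theorem 1], for regularization $\epsilon>0$, and obtain two results.

- **The price of linearity (Theorem 1).** For all centers with finite second moments, the best linear policy is within a factor $\beta$ of optimal. If the nominal covariances are at most $\hat\Sigma$, then $\beta\le1+2\lambda_{\max}(\hat\Sigma)/\epsilon$. Gaussian centers give $\beta=1$, which is the result of [1]. The factor is sharp given the covariances and the radius. On square invertible plants, we also prove a converse to [1].
- **Near-optimality for any fixed center (Theorem 2).** If the radii of the non-Gaussian sets exceed their feasibility thresholds, the relative loss is bounded by a function of the average leverage of the noise samples. This function vanishes at zero and does not depend on the plant or the horizon. The conclusion can hold when no Nash equilibrium exists, so we prove it with a randomized adversary.

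Several tools come from earlier work. The comparison of upper and lower bounds follows [1], [2], and Proposition 1 is a quadratic instance of Sinkhorn duality [7], [8]. The converse adapts the Darmois–Skitovich argument [15]. Tilting a distribution to lower bound an estimation error is classical in semiparametric statistics [12], [13], and we combine it with the van Trees method [14]. To our knowledge, the two theorems and the adversary of Section IV-E are new.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $|A|$ for the determinant, and $A^\dagger$ for the pseudoinverse. We set $\|x\|_F^2=x^\top Fx$. Gaussian laws may be degenerate. The letter $Z$ denotes a standard Gaussian vector independent of the other variables.

## II. Preliminaries

**Definition 1 (Sinkhorn discrepancy [1], [8]).** For $\epsilon>0$ and $\nu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, let
$$W_\epsilon(\hat{\mathbb P},\mathbb Q)=\inf_\gamma\big\{\mathbb E_\gamma\|x-y\|^2+\epsilon\,\mathrm{KL}(\gamma\|\hat{\mathbb P}\times\nu)\big\},$$
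where $\gamma$ ranges over the couplings of $\hat{\mathbb P}$ and $\mathbb Q$.

The infimum is attained [7, Lemma 1]. The *ball* of radius $\rho$ consists of the zero-mean laws $\mathbb Q$ on $\mathbb R^n$ with $W_\epsilon(\hat{\mathbb P},\mathbb Q)\le\rho$. We assume that $\hat{\mathbb P}$ has a finite covariance $\hat\Sigma$, so all laws in the ball have finite second moments. We also take $\hat{\mathbb P}$ centered, since a nominal mean only adds its squared norm to $W_\epsilon$.

For jointly distributed $X,Y$, define
$$\mathcal K(Y|X)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y|X)\,\|\,\mathcal N(X,I)\big).$$
By convexity of KL, for any further random variable $V$,
$$\mathcal K(Y|X)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y|X,V)\,\|\,\mathcal N(X,I)\big).\tag{1}$$

**Lemma 1.** Let $N=(\frac2\epsilon I+\Sigma^{-1})^{-1}$. For $x\sim\hat{\mathbb P}$ and $y\sim\mathbb Q$, set $X=\frac2\epsilon N^{1/2}x$ and $Y=N^{-1/2}y$. Then $W_\epsilon(\hat{\mathbb P},\mathbb Q)=\underline\rho+\epsilon\min\mathcal K(Y|X)$, where the minimum is over couplings and
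$$\underline\rho=\mathrm{Tr}\big((I-\tfrac2\epsilon N)\hat\Sigma\big)+\tfrac\epsilon2\log|I+\tfrac2\epsilon\Sigma|.$$

*Proof.* Completing the square gives
$$e^{-\|x-y\|^2/\epsilon}\nu(dy)=(|N|/|\Sigma|)^{1/2}e^{-x^\top(I-2N/\epsilon)x/\epsilon}\,\mathcal N(\tfrac2\epsilon Nx,N)(dy).$$
Substitute this in Definition 1 and change variables. ∎

Thus $\underline\rho$ is the feasibility threshold (cf. [7, (13)]), and we use it in place of [1, (3)]. We call $r=(\rho-\underline\rho)/\epsilon\ge0$ the *slack*. In the normalized coordinates of Lemma 1, the ball is the set $\mathcal B(X,r)$ of zero-mean laws of $Y$ that admit a coupling with $\mathcal K(Y|X)\le r$. For $r=0$, it contains only the law of $X+Z$.

Let $S=\mathrm{Cov}(X)$. For $\Omega\succeq I$, the vector $Y_\Omega=\Omega X+\Omega^{1/2}Z$ has covariance $M(\Omega)=\Omega S\Omega+\Omega\succeq I$, and
$$\mathcal K(Y_\Omega|X)=k(\Omega):=\tfrac12\mathrm{Tr}\big((\Omega-I)S(\Omega-I)\big)+\tfrac12\big(\mathrm{Tr}\,\Omega-n-\log|\Omega|\big).$$
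The function $k$ is convex with $k(I)=0$. The set $\mathcal O=\{\Omega\succeq I:k(\Omega)\le r\}$ is convex and compact.

**Proposition 1.** Let $F\succeq0$ and $\Omega_\lambda=(I-F/\lambda)^{-1}$. The supremum of $\mathbb E\|Y\|_F^2$ over $\mathcal B(X,r)$ is
$$\sigma_S(F):=\max_{\Omega\in\mathcal O}\mathrm{Tr}(FM(\Omega))=\inf_{\lambda>\lambda_{\max}(F)}\big\{2\lambda r+\mathrm{Tr}(SF\Omega_\lambda)+\lambda\log|\Omega_\lambda|\big\}.\tag{2}$$
If $F\neq0$, there are a maximizer $\Omega$ and a number $\lambda>0$ such that, throughout the ball,
$$\mathbb E\|Y\|_F^2\le\sigma_S(F)-2\lambda\,\mathrm{KL}\big(\mathrm{Law}(Y)\|\mathrm{Law}(Y_\Omega)\big).\tag{3}$$

*Proof.* For $\Omega=\Omega_\lambda$, the log-density ratio of $\mathcal N(\Omega x,\Omega)$ to $\mathcal N(x,I)$ at $y$ is $(y^\top Fy-x^\top F\Omega x-\lambda\log|\Omega|)/(2\lambda)$. Hence
$$\mathbb E\|Y\|_F^2=\mathrm{Tr}(SF\Omega)+\lambda\log|\Omega|+2\lambda\mathcal K(Y|X)-2\lambda\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y|X)\|\mathcal N(\Omega X,\Omega)\big).$$
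This bounds the supremum by the infimum in (2). If $F\ne0$ and $r>0$, then $k(\Omega_\lambda)$ varies continuously from $\infty$ to $0$. Choose $\lambda$ with $k(\Omega_\lambda)=r$. Then $Y_{\Omega_\lambda}$ attains the bound, and data processing gives (3). If $F=0$, let $\lambda\to0$. If $r=0$, let $\lambda\to\infty$ in (2); inequality (3) is then trivial. ∎

Write $\hat{\mathbb P}$ as the convolution of $\mathcal N(0,\Sigma_g)$ with a zero-mean law of covariance $\Sigma_o$. The choice $\Sigma_g=0$ is always available, and for Gaussian $\hat{\mathbb P}$ we take $\Sigma_o=0$. In normalized coordinates, $X=X_g+O$ with independent summands, and $S=S_g+S_o$.

**Definition 2.** The *factor* of the ball is $\beta=\sup_{0\ne F\succeq0}\sigma_S(F)/\sigma_{S_g}(F)$, where both terms use the same slack $r$.

**Proposition 2.** Let $\kappa=\lambda_{\max}\big((\Sigma_g+\frac\epsilon2I+\frac{\epsilon^2}4\Sigma^{-1})^{-1}\Sigma_o\big)$. Then $\beta\le1+\kappa$, with equality if $r=0$. If $r>0$, we also have
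$$\beta\le\Big(1+\sqrt{\mathrm{Tr}\,\Sigma_o/(\rho-\underline\rho)}\Big)^2.$$

*Proof.* The change of coordinates gives $\kappa=\lambda_{\max}((I+S_g)^{-1}S_o)$. For $r=0$, we have $\sigma_S(F)=\mathrm{Tr}(F(I+S))$, so $\beta=1+\kappa$.

For general $r$, put $\tau=1+\kappa$, so that $S\preceq\tau S_g+\kappa I$. Compare the objective in (2) for $S$ at $\tau\lambda$ with $\tau$ times the objective for $S_g$ at $\lambda$. Since $0\preceq F\Omega_{\tau\lambda}\preceq F\Omega_\lambda$, it suffices to show that
$$\kappa\,\mathrm{Tr}(F\Omega_{\tau\lambda})+\tau\lambda\log|\Omega_{\tau\lambda}|\le\tau\lambda\log|\Omega_\lambda|.$$
For each eigenvalue $\lambda f$ of $F$, this reduces to $s\le-\log(1-s)$ with $s=\kappa f/(\tau-f)\in[0,1)$. Hence $\beta\le1+\kappa$.

For the last bound, take any $\tau>1$. Then $\Omega_{\tau\lambda}\preceq\frac\tau{\tau-1}I$, and the same comparison gives
$$\sigma_S(F)\le\tau\sigma_{S_g}(F)+\tfrac{\tau}{\tau-1}\lambda_{\max}(F)\,\mathrm{Tr}\,S_o.$$
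By (2), $2r\lambda_{\max}(F)\le\sigma_{S_g}(F)$. Minimize over $\tau$ and use $\mathrm{Tr}\,S_o\le\frac2\epsilon\mathrm{Tr}\,\Sigma_o$. ∎

## III. Problem Formulation

Consider the plant
$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad y_t=C_tx_t+v_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^d$. The model of [1] has $E_t=I$. A policy consists of Borel maps $u_t=\pi_t(y_{0:t})$, and its cost is
$$J=\sum_{t=0}^{T-1}\big(\|x_t\|_{Q_t}^2+\|u_t\|_{R_t}^2\big)+\|x_T\|_{Q_T}^2,\qquad Q_t\succeq0,\quad R_t\succ0.$$

We call $x_0,v_0,w_0,\dots,v_{T-1},w_{T-1}$ the *sources* and index them by $i$, in this order. Each source has its own nonempty ball, whose data carry the subscript $i$. We write source $i$ as $N_i^{1/2}z_i$. The ambiguity set $\mathcal S$ contains all laws under which the $z_i$ are independent and $\mathrm{Law}(z_i)\in\mathcal B(X_i,r_i)$. Define
$$p^\star=\inf_\pi\sup_{\mathbb P\in\mathcal S}\mathbb E_{\mathbb P}J,\qquad d^\star=\sup_{\mathbb P\in\mathcal S}\inf_\pi\mathbb E_{\mathbb P}J,\qquad\overline p=\inf_{\pi\text{ linear}}\sup_{\mathbb P\in\mathcal S}\mathbb E_{\mathbb P}J.$$
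Then $d^\star\le p^\star\le\overline p$. Constant offsets cannot improve a linear policy, because all means vanish.

## IV. Analysis of the Sinkhorn DR LQ Problem

We first reduce control to estimation. We then describe the best linear policy and compare its cost with two lower bounds, one on $d^\star$ and one on $p^\star$.

### A. Purified output re-parametrization

Let $\hat x_{t+1}=A_t\hat x_t+B_tu_t$ with $\hat x_0=0$. The vectors $\xi_t=x_t-\hat x_t$ and $\eta_t=C_t\xi_t+v_t$ are linear in $z=(z_i)$ and do not depend on the inputs. Causal policies in $y$ correspond to causal policies in $\eta$, and this correspondence preserves linearity [16].

Introduce the Riccati recursion
$$\Pi_T=Q_T,\qquad\Lambda_t=R_t+B_t^\top\Pi_{t+1}B_t,\qquad\Gamma_t=\Lambda_t^{-1/2}B_t^\top\Pi_{t+1}A_t,$$
$$\Pi_t=Q_t+A_t^\top\Pi_{t+1}A_t-\Gamma_t^\top\Gamma_t.$$
The substitution $\psi_t=-\Lambda_t^{1/2}u_t-\Gamma_t\hat x_t$ is linear, causal and causally invertible. For every $\mathbb P\in\mathcal S$, completing the squares gives
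$$\mathbb E_{\mathbb P}J=\sum_i\mathrm{Tr}\big(G_i\mathrm{Cov}(z_i)\big)+\sum_t\mathbb E_{\mathbb P}\|\Gamma_t\xi_t-\psi_t(\eta_{0:t})\|^2.\tag{4}$$
Here $G_i\succeq0$ is the matrix $\Pi_0$, $E_t^\top\Pi_{t+1}E_t$ or $0$, expressed in normalized coordinates, for the source $x_0$, $w_t$ or $v_t$, respectively. If the inputs are not square integrable, both sides are infinite. We may therefore optimize over arbitrary Borel functions $\psi_t$.

### B. Construction of an upper bound for $p^\star$

For linear $\psi$, the stacked errors in (4) equal $\sum_i\Xi_i(\psi)z_i$, with $\Xi_i$ affine in $\psi$. Let $F_i(\psi)=G_i+\Xi_i(\psi)^\top\Xi_i(\psi)$. Proposition 1 gives
$$\overline p=\min_{\psi\text{ linear}}\sum_i\sigma_{S_i}(F_i(\psi)).\tag{5}$$
The minimum is attained: the objective is continuous, and it is coercive because $\eta$ has a nonsingular covariance. Problem (5) depends on the centers only through their covariances. It is therefore the design problem of [1] for Gaussian centers with the same covariances.

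**Proposition 3.** Let $\psi^\star$ solve (5). Let $\Omega_i$ be a maximizer in (2) for $F_i^\star=F_i(\psi^\star)$, and let $\mathbb P^\star=\bigotimes_i\mathrm{Law}(Y_{\Omega_i})$. Then $\psi^\star$ is the best linear policy under $\mathbb P^\star$, and its cost under $\mathbb P^\star$ is $\overline p$.

*Proof.* The objective in (5) is a maximum of convex quadratics in $\psi$ over the compact set $\prod_i\mathcal O_i$. By Danskin's theorem [17], zero lies in the convex hull of the gradients at $\psi^\star$ of the active quadratics.

These gradients coincide. If $F_i^\star\ne0$, then (3) shows that all maximizers give the same covariance. If $F_i^\star=0$, then $\Xi_i(\psi^\star)=0$, so the $i$th term has zero gradient. The common gradient therefore vanishes, and convexity proves the claim. ∎

Consequently, $\psi_t^\star$ is $\Gamma_t$ times the Kalman estimate of $\xi_t$ for the covariances $M_i=M(\Omega_i)$. Let $L_t$ be the Kalman gains. The estimation errors and innovations obey
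$$e_0^-=x_0,\quad\iota_t=C_te_t^-+v_t,\quad e_t=e_t^--L_t\iota_t,\quad e_{t+1}^-=A_te_t+E_tw_t.\tag{6}$$
We denote by $P_t^-,P_t,V_t,W_t$ the covariances of $e_t^-,e_t,v_t,w_t$ under $\mathbb P^\star$. In particular, $L_t=P_tC_t^\top V_t^{-1}$.

### C. Construction of a lower bound for $d^\star$

Let $\underline d$ be the value of (5) with each $S_i$ replaced by $S_{g,i}$, keeping the slacks fixed.

**Proposition 4.** We have $\underline d\le d^\star$.

*Proof.* Apply Proposition 3 to the Gaussian centers $X_{g,i}$. It yields independent Gaussian vectors $Y_i'$, with laws in $\mathcal B(X_{g,i},r_i)$, under which the best linear policy costs $\underline d$. Since these vectors are Gaussian, the Kalman estimates are conditional expectations.

Let nature play $z_i=Y_i'+O_i$, with $O_i$ independent of $(X_{g,i},Y_i')$. By (1), this law belongs to $\mathcal B(X_i,r_i)$. The first sum in (4) is at least its value under $Y'$. Conditionally on all the $O_i$, both $\xi_t$ and $\eta_{0:t}$ are their Gaussian counterparts shifted by constants. Hence, for any $\psi$, each term in the second sum is at least the Gaussian minimum mean square error. ∎

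### D. The price of linear policies

**Theorem 1.** Let the centers have finite second moments, let $\epsilon_i>0$, and set $\beta=\max_i\beta_i$.

1. For every plant and horizon,
$$\underline d\le d^\star\le p^\star\le\overline p\le\beta\,\underline d.$$
In particular, the linear policy $\psi^\star$ has worst-case cost at most $\beta p^\star\le(1+\max_i\kappa_i)\,p^\star$.
2. Fix any $n,\epsilon,\Sigma,\Sigma_g,\Sigma_o$ and $r\ge0$, and let $\beta'$ be smaller than the corresponding factor. There is a problem with $T=1$ and $E_0=I$ for which $\overline p>\beta'p^\star$. In it, the ball of $v_0$ has the given parameters, and the other sources have Gaussian centers and zero slack.
3. Suppose that $T\ge2$, that all $A_t,B_t,C_t,E_t$ are square and invertible, and that all $Q_t\succ0$. If $\overline p=p^\star$, then all sources up to and including $v_{T-2}$ have Gaussian centers. Hence, for such plants with $T\ge3$ and time-invariant centers, a linear policy is optimal if and only if all centers are Gaussian.

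*Proof.* The first point follows from (5), Definition 2, and Propositions 2 and 4. The third is proved in Appendix A.

For the second, we may assume $S_o\ne0$. By continuity, it suffices to approach the ratio $\sigma_S(F)/\sigma_{S_g}(F)$ for a given $F\succ0$. Take all dimensions equal to $n$. At zero slack, $x_0$ has a fixed nonsingular Gaussian law. Choose $C_0$ so that $s=N_{v_0}^{-1/2}C_0x_0\sim\mathcal N(0,\tau^2I)$. The controller then observes $y=s+Y$, where $Y=z_{v_0}$.

Choose $A_0$ so that $A_0x_0=as$ for a scalar $a>0$, and set $B_0=I$, $Q_0=0$, $Q_1=F$, $R_0=a^{-2}F$. With $\hat s=-(1+a^{-2})u_0/a$,
$$\mathbb EJ=\mathbb E\|w_0\|_F^2+(1+a^{-2})^{-1}\big(\mathbb E\|s\|_F^2+a^2\,\mathbb E\|s-\hat s\|_F^2\big).$$
Letting $a\to\infty$, it suffices to compare the worst-case values of $\mathbb E\|s-\hat s\|_F^2$ for linear and nonlinear estimators.

Let $M$ be a worst-case covariance for $F$ in (2). Every linear estimator has worst-case error at least $\mathrm{Tr}(F(\tau^{-2}I+M^{-1})^{-1})$. This tends to $\sigma_S(F)$ as $\tau\to\infty$, whatever the law of $O$.

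Now fix $\tau$, and write $S_o=DD^\top$ with $D$ having linearly independent columns $D_1,\dots,D_{n'}$. Let $O=0$ with probability $1-q$, and otherwise let $O$ be uniform on the points $\pm\sqrt{n'/q}\,D_j$. Then $\mathrm{Cov}(O)=S_o$. Take $\hat s=y-\hat O$, where $\hat O$ is a support point of $O$ nearest to $y$ in $\|\cdot\|_F$.

For any law in the ball, take a coupling with $\mathcal K(Y|X)\le r$. Draw $(X_g,O)$ conditionally independently of $Y$ given $X$. By (1), $Y'=Y-O$ has its law in $\mathcal B(X_g,r)$, so $\mathbb E\|Y'\|_F^2\le\sigma_{S_g}(F)$.

Let $\mathcal E$ be the event $\{\hat O\ne O\}$. It implies $\|s+Y'\|_F\ge cq^{-1/2}$ for a constant $c>0$. By Chebyshev's inequality, $\mathbb P(\mathcal E)=O(q)$ uniformly over the ball. Outside $\mathcal E$, we have $\hat s-s=Y'$. On $\mathcal E$, the nearest-point rule gives $\|\hat s\|_F\le\|s+Y'\|_F$. Thus
$$\|s-\hat s\|_F\le\|Y'\|_F+2\|s\|_F\mathbf 1_{\mathcal E}.$$
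Since $s$ has a fixed Gaussian law, the last term tends to zero in $L^2$ as $q\to0$, uniformly over the ball. The worst-case error is therefore at most $\sigma_{S_g}(F)+o(1)$. Choosing $\tau$ large, then $q$ small, and then $a$ large proves the claim. ∎

For Gaussian centers, the chain in the first point collapses and $\mathbb P^\star$ is Gaussian. This recovers [1, Theorem 1] for $\epsilon>0$. As a non-Gaussian example, take $\Sigma=I$, $\epsilon=10$, and any centers with $\hat\Sigma\preceq I$. Then $\kappa\le1/30$, so no nonlinear policy can reduce the worst-case cost by more than one part in $31$.

### E. Construction of a lower bound for $p^\star$

In the extremal example above, a single noise sample determines the estimation error. We now consider plants in which each sample has little influence.

Let $e^{(i)}$ be the error in (6) immediately after source $i$ enters. That is, $e^{(i)}$ is $e_0^-$, $e_t$ or $e_{t+1}^-$ for the source $x_0$, $v_t$ or $w_t$, respectively. Let $\Upsilon_iz$ be the linear least squares estimate of $z_i$ from $e^{(i)}$ under $\mathbb P^\star$. Let $\mathcal I_o$ be the set of sources with $\Sigma_{o,i}\ne0$. We assume $\overline p>0$, since otherwise there is nothing to prove.

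**Definition 3.** The *leverage* of source $i$ is $\ell_i=\mathrm{Tr}(M_i^{-1}\mathrm{Cov}_{\mathbb P^\star}(\Upsilon_iz))$. Explicitly,
$$\ell_{x_0}=d,\qquad\ell_{v_t}=\mathrm{Tr}(V_t^{-1}C_tP_tC_t^\top),\qquad\ell_{w_t}=\mathrm{Tr}\big((P_{t+1}^-)^\dagger E_tW_tE_t^\top\big).$$
The cost shares $s_i=\mathrm{Tr}(F_i^\star M_i)/\overline p$ sum to one. The *average leverage* is $\ell=\sum_{i\in\mathcal I_o}s_i\ell_i$.

All these quantities are computed from the linear design. In this subsection, the balls of the sources in $\mathcal I_o$ belong to a fixed finite list $\mathcal L$ of balls with positive slack. Constants denoted by $c$ depend only on $\mathcal L$ and may change from line to line.

For a ball in $\mathcal L$, write $O=DU$, where $U\sim\mu$ has zero mean and identity covariance. For every $\delta\in(0,1]$, there is a bounded function $\varphi$ with
$$\mathbb E_\mu\varphi=0,\qquad\mathbb E_\mu[U\varphi^\top]=I,\qquad\mathbb E_\mu[\varphi\varphi^\top]\preceq(1+\delta)I.$$
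To obtain it, truncate $U$ at a high level, subtract the mean, and multiply by the matrix that enforces the middle identity. Let $b=b(\delta)$ bound $\|\varphi\|$ for all balls in $\mathcal L$. If the laws $\mu$ have bounded support, take $\varphi(U)=U$ and $\delta=0$.

For $\|\theta\|\le1/b$, let $U^\theta$ have the law $(1+\theta^\top\varphi)\mu$, whose mean is $\theta$.

**Lemma 2.** There is $\alpha_0\in(0,\frac12]$, depending only on $\mathcal L$, with the following property. For every $\alpha\in(0,\alpha_0]$ and $\Omega\in\mathcal O$, there is $\tilde\Omega\in\mathcal O$ with $\|\tilde\Omega-\Omega\|\le c\alpha$ such that, whenever $\|\theta\|\le\alpha/b$, the vector
$$Y^\theta=\tilde\Omega\big(X_g+D(U^\theta-\theta)\big)+\tilde\Omega^{1/2}Z$$
has its law in $\mathcal B(X,r)$ and satisfies $\mathrm{Cov}(Y^\theta)\succeq(1-c\alpha)M(\Omega)$. Here $X_g$, $U^\theta$ and $Z$ are independent.

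*Proof.* Set $U^\theta=U$ with probability $1-\alpha$. Otherwise, draw it independently from the probability measure $(1+\theta^\top\varphi/\alpha)\mu\le2\mu$. This gives the required law. Put $X'=X_g+DU^\theta$. Since $\mathcal O$ is bounded and centering decreases second moments,
$$\mathbb E\|\tilde\Omega(X'-D\theta)-X\|^2\le\mathbb E\|\tilde\Omega X'-X\|^2\le\mathbb E\|(\tilde\Omega-I)X\|^2+2c_0\alpha.$$
The constant $c_0>0$ is uniform over $\tilde\Omega\in\mathcal O$ and does not depend on $\varphi$. By (1), $\mathcal K(Y^\theta|X)\le k(\tilde\Omega)+c_0\alpha$.

For $\alpha\le r/c_0$, take $\tilde\Omega=\Omega-(c_0\alpha/r)(\Omega-I)$. Convexity gives $k(\tilde\Omega)\le r-c_0\alpha$. Since $Y^\theta$ has zero mean, its law lies in the ball.

Finally, the mixture representation gives $\mathrm{Cov}(U^\theta)\succeq(1-\alpha)I$. The covariance bound follows because $M(\cdot)$ is Lipschitz on $\mathcal O$ and $M(\Omega)\succeq I$. ∎

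**Theorem 2.** Suppose that the balls of the sources in $\mathcal I_o$ belong to a finite list $\mathcal L$ of balls with positive slack. There is a function $\omega$, depending only on $\mathcal L$, with $\omega(\ell)\to0$ as $\ell\to0$, such that for every plant and horizon
$$p^\star\ge(1-\omega(\ell))\,\overline p.$$
If the parts $O$ of the centers have bounded support, as for empirical centers, one can take $\omega(\ell)=c\,\ell^{1/4}$.

*Proof.* Nature runs a private Gaussian copy of the Kalman filter and uses its errors to choose the tilts $\theta_i$.

*Step 1: the adversary.* Fix $\delta$, $\alpha\in(0,\alpha_0]$ and $\gamma>0$. For $i\in\mathcal I_o$, write $M_i=H_iH_i^\top+\Delta_i$, where
$$H_i=\Omega_iD_i,\qquad\Delta_i=\Omega_iS_{g,i}\Omega_i+\Omega_i\succeq I.$$
Define $\tilde H_i,\tilde\Delta_i$ in the same way from the matrix $\tilde\Omega_i$ of Lemma 2. They differ from $H_i,\Delta_i$ by at most $c\alpha$ in norm. For $i\notin\mathcal I_o$, set $\tilde\Delta_i=\Delta_i=M_i$ and omit all terms involving $H_i$, $U_i$ or $\theta_i$.

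Let $\mathrm{sat}$ be a $C^1$, $1$-Lipschitz map into the Euclidean ball of radius $\alpha/b$ that is the identity on the ball of radius $\alpha/(2b)$. Nature draws $\zeta\sim\mathcal N(0,M)$, with $M=\mathrm{diag}(M_i)$, and sets
$$g_i=H_i^\top M_i^{-1}\Upsilon_i\zeta,\qquad\theta_i=\mathrm{sat}(\gamma g_i).$$
Since $H_iH_i^\top\preceq M_i$, we have $\mathbb E\|g_i\|^2\le\ell_i$. Given $\zeta$, nature draws all $U_i\sim(1+\theta_i^\top\varphi_i)\mu_i$ and all $Z_i$ independently, and plays
$$z_i=\tilde H_i(U_i-\theta_i)+\tilde\Delta_i^{1/2}Z_i.$$
By Lemma 2, the conditional law of $z$ belongs to $\mathcal S$ for every $\zeta$. The worst-case cost of any policy is therefore at least the average of (4) over $\zeta$. Let $\varpi_i=\mathbb P(\gamma\|g_i\|>\alpha/(2b))$.

*Step 2: an unobservable direction.* Fix $t$ and one coordinate of $\Gamma_te_t$, written as $a^\top z$. Discard the sources after $v_t$. This is legitimate because $\theta_i$ depends only on the $\zeta_j$ with $j\le i$. Put
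$$h=Ma,\qquad q_i=a_i^\top M_ia_i,\qquad q=\sum_iq_i.$$
We use three facts.

- Shifting $z$ by $h$ leaves $\eta_{0:t}$ unchanged. Indeed, the change equals $\mathrm{Cov}_{\mathbb P^\star}(\eta_{0:t},a^\top z)$, which is zero by orthogonality of the Kalman error.
- The same shift changes the corresponding coordinate of $\Gamma_t\xi_t$ by $q$. Indeed, that coordinate is $a^\top z$ plus a linear function of $\eta_{0:t}$.
- We have $\Upsilon_ih=h_i$. By (6), $a^\top z$ is a linear function of $e^{(i)}$ plus a linear function of later sources. Both terms are uncorrelated with $z_i-\Upsilon_iz$ under $\mathbb P^\star$. Hence $h_i-\Upsilon_ih=\mathrm{Cov}_{\mathbb P^\star}(z_i-\Upsilon_iz,a^\top z)=0$.

*Step 3: the score.* With respect to Lebesgue measure in $(\zeta,z)$ and $\bigotimes_i\mu_i$ in $U$, the joint density is
$$f=\phi_M(\zeta)\prod_i\big(1+\theta_i^\top\varphi_i(U_i)\big)\,\phi_{\tilde\Delta_i}\big(z_i-\tilde H_i(U_i-\theta_i)\big),$$
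where $\phi_M$ is the density of $\mathcal N(0,M)$. Differentiate along the constant direction $(\dot\zeta,\dot z,\dot U)=(-h/\gamma,h,0)$.

By Step 2, $\gamma g_i$ has derivative $-H_i^\top a_i$. Thus $\|\dot\theta_i\|\le\|H_i^\top a_i\|$ always, and $\dot\theta_i=-H_i^\top a_i$ outside an event of probability $\varpi_i$. The score is
$$\mathsf s=\frac{\dot f}{f}=\frac{a^\top\zeta}\gamma+\sum_i\frac{\dot\theta_i^\top\varphi_i(U_i)}{1+\theta_i^\top\varphi_i(U_i)}-\sum_iZ_i^\top\tilde\Delta_i^{-1/2}\big(h_i+\tilde H_i\dot\theta_i\big).$$
Given $\zeta$, all terms in the two sums are independent and centered. The $i$th term of the first sum has conditional variance at most $\frac{1+\delta}{1-\alpha}\|H_i^\top a_i\|^2$.

Outside the exceptional event,
$$h_i+\tilde H_i\dot\theta_i=\Delta_ia_i+(H_i-\tilde H_i)H_i^\top a_i.$$
The $i$th term of the second sum then has conditional variance at most $a_i^\top\Delta_ia_i+c\alpha q_i$, where we used $\|a_i\|^2\le q_i$. On the exceptional event, its conditional variance is at most $cq_i$. Sources outside $\mathcal I_o$ contribute exactly $q_i$. Since $\|H_i^\top a_i\|^2+a_i^\top\Delta_ia_i=q_i$, we obtain
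$$\mathbb E\,\mathsf s^2\le(1+\gamma^{-2}+\delta+c\alpha)\,q+c\sum_{i\in\mathcal I_o}\varpi_iq_i.\tag{7}$$

*Step 4: integration by parts.* For an arbitrary policy, let $\mathsf e$ be the chosen coordinate of $\Gamma_t\xi_t-\psi_t(\eta_{0:t})$. We claim that
$$\mathbb E\,\mathsf e^2\ge2q-\mathbb E\,\mathsf s^2.\tag{8}$$
We may assume $q>0$ and $\mathbb E\,\mathsf e^2<\infty$. On every line in the direction of Step 3, $\mathsf e$ is affine with slope $q$ by Step 2, while $f$ is $C^1$ with Gaussian decay. Integrating by parts on each line gives $\mathbb E[\mathsf{es}]=-q$. Fubini's theorem applies because $\mathsf e,\mathsf s\in L^2$. Expanding $\mathbb E(\mathsf e+\mathsf s)^2\ge0$ proves (8).

*Step 5: summation.* Sum (7) and (8) over all times and coordinates. For each $i$, the numbers $q_i$ add up to $\mathrm{Tr}((F_i^\star-G_i)M_i)\le s_i\overline p$. By Lemma 2, the first sum in (4) is at least $(1-c\alpha)\sum_i\mathrm{Tr}(G_iM_i)$. Therefore
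$$1-p^\star/\overline p\le\delta+c\alpha+\gamma^{-2}+c\sum_{i\in\mathcal I_o}s_i\varpi_i.\tag{9}$$

Chebyshev's inequality gives $\sum_is_i\varpi_i\le4b^2\gamma^2\ell/\alpha^2$. With $\alpha=\gamma^{-2}=(b^2\ell)^{1/4}$, the right side of (9) is at most $\delta+c(b^2\ell)^{1/4}$. If this $\alpha$ exceeds $\alpha_0$, the same bound is trivial once $c\ge1/\alpha_0$. If $\ell=0$, let $\alpha=\gamma^{-2}\to0$ instead. The theorem follows with
$$\omega(\ell)=\inf_\delta\big\{\delta+c\,(b(\delta)^2\ell)^{1/4}\big\},$$
where $\delta=0$ is allowed in the case of bounded support. ∎

## V. Analytical Examples

We apply Theorem 2 to a continuous-time plant sampled $T$ times on a unit interval.

**Corollary 1.** Let $A_t=I+A/T$, $E_t=E/\sqrt T$ and $C_t=C/\sqrt T$ for fixed matrices $A,E,C$, and let $B_t,Q_t,R_t$ be arbitrary. Suppose that the balls of $x_0,w_t,v_t$ do not depend on $t$ or $T$, that $x_0$ has a Gaussian center, and that every ball with a non-Gaussian center has positive slack. Then $p^\star/\overline p\to1$ as $T\to\infty$. If the parts $O$ have bounded support, then
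$$1-p^\star/\overline p=O\big((\log T/T)^{1/3}\big).$$

*Proof.* Here constants may depend on $A,E,C$ and the three balls. The worst-case noise covariances are uniformly bounded above and below. Hence $P_t\preceq\mathrm{Cov}(\xi_t)\preceq cI$. For large $T$, the Kalman recursion also gives
$$\|P_t^{-1}\|\le\|(P_t^-)^{-1}\|+c/T,\qquad\|(P_{t+1}^-)^{-1}\|\le(1+c/T)\|P_t^{-1}\|,$$
so these inverses are uniformly bounded. Thus $\ell_{v_t},\ell_{w_t}\le c/T$, and Theorem 2 gives the limit.

For the rate, use (9) with $\delta=0$ and $\gamma^{-2}=\alpha$. Each $g_i$ is Gaussian with $\mathbb E\|g_i\|^2\le c/T$, so $\varpi_i\le2e^{-\alpha^3T/c}$. Take $\alpha$ to be a large constant multiple of $(\log T/T)^{1/3}$. ∎

The next example shows that positive slack is needed, and that Corollary 1 cannot be proved through a lower bound on $d^\star$.

**Proposition 5.** Consider the scalar plant with $A_t=1$, $E_t=0$, $C_t=T^{-1/2}$ and $R_t=1$. Let $B_{T-1}=Q_T=1$, and let all other $B_t,Q_t$ be zero. Give $x_0$ and the $w_t$ fixed Gaussian centers and zero slack. Give all $v_t$ the same non-Gaussian center and the same slack $r$. There is $r_0>0$ such that
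$$\limsup_{T\to\infty}d^\star/\overline p<1\qquad\text{for all }r\in[0,r_0].$$

The proof is in Appendix B. For $r=0$, we have $p^\star=d^\star$, so linear policies remain suboptimal in the limit. For $0<r\le r_0$, they are asymptotically optimal by Corollary 1. In that case $d^\star<p^\star$ for large $T$, so the game has no Nash equilibrium.

## VI. Conclusion

For independent zero-mean noise and a Gaussian reference measure, we determined the largest possible loss of linear policies in Sinkhorn DR control, given the nominal covariances and the slacks. We also showed that, for fixed balls with positive slack, the loss vanishes with the average leverage, whatever the shape of the centers. We do not claim that the exponents in Theorem 2 and Corollary 1 are optimal. Uncertain means and non-Gaussian reference measures are outside the scope of these results.

## Appendix

We use two classical facts [15]. If a sum of independent random vectors is Gaussian, then so is each summand (Cramér's theorem). A law whose log-characteristic function is quadratic near zero is Gaussian.

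### A. Proof of Theorem 1, third point

The assumptions make $\Pi_t$, $\Gamma_t$, $P_t^-$, $P_t$, $L_t$ and $I-L_tC_t=P_t(P_t^-)^{-1}$ invertible. Every $F_i^\star$ is nonzero: $G_i\succ0$ for $x_0$ and $w_t$, and $v_t$ enters $\Gamma_te_t$ through $-\Gamma_tL_t$. Summing (3) over the sources gives $\lambda>0$ such that
$$\mathbb E_{\mathbb P}J(\psi^\star)\le\overline p-2\lambda\,\mathrm{KL}(\mathbb P\|\mathbb P^\star)\qquad\text{for all }\mathbb P\in\mathcal S.$$

Let $t=T-1$, let $g$ be a bounded Borel function of $\eta_{0:t}$, and put $G=g^\top\Gamma_te_t$. The second moments of $G$ are bounded over $\mathcal S$. The Cauchy–Schwarz inequality and the bound of the squared Hellinger distance by KL give
$$|\mathbb E_{\mathbb P}G-\mathbb E_{\mathbb P^\star}G|\le c\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P^\star)}.$$
Replace $\psi_t^\star$ by $\psi_t^\star+\tau g$. By (4), the worst-case cost of the new policy is at most
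$$\overline p-2\tau\,\mathbb E_{\mathbb P^\star}G+c\tau^2+\sup_{s\ge0}\big(2c|\tau|s-2\lambda s^2\big)=\overline p-2\tau\,\mathbb E_{\mathbb P^\star}G+O(\tau^2).$$
If $\overline p=p^\star$, this forces $\mathbb E_{\mathbb P^\star}G=0$ for every $g$. Hence $\mathbb E_{\mathbb P^\star}[e_t\mid\eta_{0:t}]=0$.

From now on, we work under $\mathbb P^\star$. By (6),
$$e_t=\Phi e_{t-1}+n_1,\qquad\iota_t=\Psi e_{t-1}+n_2,$$
where $\Phi=(I-L_tC_t)A_{t-1}$ and $\Psi=C_tA_{t-1}$ are invertible. The pair $(n_1,n_2)$ is independent of $(e_{t-1},\iota_{t-1})$. Let $\chi$ and $\chi_n$ be the log-characteristic functions of $(e_{t-1},\iota_{t-1})$ and $(n_1,n_2)$. They are $C^2$ near zero.

The identity $\mathbb E[e_t\exp(\mathrm ia^\top\iota_t+\mathrm ib^\top\iota_{t-1})]=0$ becomes
$$\Phi\nabla_1\chi(\Psi^\top a,b)+\nabla_1\chi_n(0,a)=0.$$
Differentiating in $b$ shows that the mixed Hessian of $\chi$ vanishes near zero.

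Write $L=L_{t-1}$ and $C=C_{t-1}$. Let $\chi_1,\chi_2$ be the log-characteristic functions of the independent vectors $e_{t-1}^-$ and $v_{t-1}$. By (6), $\chi(a,b)=\chi_1(a')+\chi_2(b')$, where
$$a'=(I-LC)^\top a+C^\top b,\qquad b'=b-L^\top a.$$
The map $(a,b)\mapsto(a',b')$ is invertible. Thus, for all small $a'$ and $b'$,
$$(I-LC)\,\nabla^2\chi_1(a')\,C^\top=L\,\nabla^2\chi_2(b').$$
Both Hessians are therefore constant near zero, so $e_{T-2}^-$ and $v_{T-2}$ are Gaussian.

By (6), $e_{T-2}^-$ is a sum of invertible linear images of all sources preceding $v_{T-2}$. Cramér's theorem shows that these sources are Gaussian too. Applying it once more to $z_i=\Omega_iX_i+\Omega_i^{1/2}Z_i$ shows that the corresponding centers are Gaussian. The converse implication is the first point of the theorem with $\beta=1$. ∎

### B. Proof of Proposition 5

Let $x_0\sim\mathcal N(0,m_0)$. It is optimal to set $u_t=0$ for $t<T-1$. With $\hat s=-2u_{T-1}$,
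$$\mathbb EJ=\tfrac12m_0+\tfrac12\mathbb E(x_0-\hat s)^2.$$
Let $v$ have the zero-slack law of the measurement noise, and let $m$ be its variance. This law belongs to the ball for every $r$, so
$$m_0\ge\overline p\ge\tfrac12m_0+\tfrac12(m_0^{-1}+m^{-1})^{-1}.$$

By Cramér's theorem, $v$ is not Gaussian. Hence some function $f$ of the form $\sin(a\,\cdot)$ or $\cos(a\,\cdot)$ satisfies $\mathbb E[vf(v)]\ne m\,\mathbb Ef'(v)$. Otherwise, the characteristic function of $v$ would solve the differential equation of $\mathcal N(0,m)$. For $g(v)=v+\tau f(v)$,
$$\mathcal J:=\frac{(\mathbb Eg'(v))^2}{\mathrm{Var}\,g(v)}=\frac1m+\frac{2\tau}{m^2}\big(m\,\mathbb Ef'(v)-\mathbb E[vf(v)]\big)+O(\tau^2).$$
Fix a small $\tau$ for which $\mathcal J>1/m$.

Given $\mathbb P\in\mathcal S$, use the following estimator, in the spirit of [9], [10]:
$$\hat s=KT^{-1/2}\sum_t\big(g(y_t)-\mathbb E_{\mathbb P}g(v_t)\big).$$
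Since $g'$ and $g''$ are bounded, Taylor expansion and independence give, uniformly over $\mathcal S$,
$$\mathbb E_{\mathbb P}(x_0-\hat s)^2\le m_0\Big(1-\frac KT\sum_t\mathbb E_{\mathbb P}g'(v_t)\Big)^2+\frac{K^2}T\sum_t\mathrm{Var}_{\mathbb P}\,g(v_t)+O(T^{-1/2}).$$

As $r\to0$, the laws in the ball converge uniformly in total variation to the law of $v$, by data processing and Pinsker's inequality. By (2), their variances are at most $m+o(1)$. Hence, uniformly over the ball,
$$\mathbb E_{\mathbb P}g'(v_t)=\mathbb Eg'(v)+o(1),\qquad\mathrm{Var}_{\mathbb P}\,g(v_t)\le\mathrm{Var}\,g(v)+o(1).$$
Choosing the constant $K$ optimally for these limiting values gives
$$\limsup_{T\to\infty}d^\star\le\tfrac12m_0+\tfrac12(m_0^{-1}+\mathcal J)^{-1}+o(1)\qquad\text{as }r\to0.$$
Since $\mathcal J>1/m$, the right side lies strictly below the lower bound on $\overline p$ for all sufficiently small $r$. ∎
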